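\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}

\title{The generalized Kung bound by a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
For a non-degenerate linear $[n,k]$ code over $\Fq$ and $k<i\leqslant n$,
Johnsen, Shiromoto and Verdure bounded the number of codewords needed to cover
$i$ positions in terms of a Singleton defect of the dual code. We prove their
theorem by applying the rank--nullity formula twice, starting from an arbitrary
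subcode of the right dimension. No special subspace or covering family has to
be constructed, and no result on generalized weights or matroids is quoted.
\end{abstract}

\section{Introduction and main result}

Let $C$ be a linear $[n,k]$ code over $\Fq$. The \emph{support} of a subcode is
the set of positions at which at least one of its words is non-zero, and the
subcode \emph{vanishes} at the other positions. We assume throughout that $C$
is \emph{non-degenerate}, which means that it vanishes nowhere.

\begin{definition}
Let $1\leqslant i\leqslant n$. We write $\gamma_i$ for the least dimension of a
subcode of $C$ whose support has at least $i$ elements, and $c_i$ for the least
$m\geqslant1$ for which $C\otimes_{\Fq}\Fqm$ has a word of weight at least $i$.
\end{definition}

Non-degeneracy gives $1\leqslant\gamma_i\leqslant k$. The number $\gamma_n$ is
the critical exponent of Crapo and Rota~\cite{CR}, called the covering
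dimension in~\cite{BS}. The bounds we consider involve Wei's generalized
Hamming weights~\cite{W} of the dual code.

\begin{definition}
Let $1\leqslant r\leqslant n-k$. We write $d_r^\perp$ for the least size of the
support of an $r$-dimensional subcode of $C^\perp$, and
$s_r^\perp=k+r-d_r^\perp$ for the corresponding \emph{Singleton defect}.
\end{definition}

Our purpose is to give a simpler proof of the following result.

\begin{theorem}[Johnsen, Shiromoto and Verdure~\cite{JSV}]\label{main}
Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, and let $k<i\leqslant n$.
Then
\[c_i=\gamma_i\leqslant s_{n+1-i}^\perp+2.\]
\end{theorem}

\begin{corollary}[Kung~\cite{K}]
If $C$ is non-degenerate, $n>k$, and $C^\perp$ has minimum distance $d^\perp$,
then $\gamma_n\leqslant k-d^\perp+3$.
\end{corollary}

\begin{proof}
Take $i=n$ and use $s_1^\perp=k+1-d^\perp$.
\end{proof}

We know of two earlier proofs of the inequality in Theorem~\ref{main}. Put
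$r=n+1-i$. The proof in~\cite{JSV} first translates $\gamma_i$, following
Kl{\o}ve~\cite{Kl}, into a condition on subspaces of $\Fq^k$ that contain few
columns of a generator matrix. It then puts the matrix in standard form,
constructs a subspace of dimension $d_r^\perp-r-2$, verifies that this subspace
avoids the unit vectors, and reaches a contradiction with Wei's description of
$d_r^\perp$ by ranks. The second proof is that of Johnsen and
Verdure~\cite[Theorem~2]{JV}, and it covers all non-degenerate almost affine
codes. It works in the matroid of the code, with fundamental circuits and a
basis exchange lemma. As we recall it, its content for linear codes is that
$s_r^\perp+1$ rows of a generator matrix in standard form, together with the
sum of all rows, cover at least $i$ positions. For $i=n$, see also the
improvements of Kung's bound in~\cite{BS} and the analogue for additive codes
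in~\cite{A}.

The earlier proofs start from $d_r^\perp$ and build a particular object that
bounds $\gamma_i$. We start from $\gamma_i$ and bound $d_r^\perp$, and we find
that \emph{any} subcode of dimension $\gamma_i-2$ will do. This removes the
construction and its verification, along with the passage to subspaces of
$\Fq^k$ or to matroids.

\begin{remark}
The simplification lies in what is removed; the steps that remain have
precedents. Counting independent columns together with $r$ uncovered ones is
also the last step in~\cite{JSV}. A word with entries $1$ at independent
positions is used there to treat $i\leqslant k$. Observation~\eqref{rel} below
is the immediate half of Wei's description, and the argument for $c_i=\gamma_i$
is the usual one (see~\cite{J}). All of these are proved here.
\end{remark}

\section{Proof of the generalized Kung bound}

Fix any generator matrix $G$ of $C$. Its columns are always counted by
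position. The words of $C^\perp$ are the linear relations among these columns,
so for $r\geqslant1$:
\begin{equation}\label{rel}
\text{if some $\rho+r$ columns of $G$ have rank at most $\rho$, then }
d_r^\perp\leqslant\rho+r.
\end{equation}
Indeed, by rank--nullity, the relations among those $\rho+r$ columns form a
space of dimension at least $r$.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $r=n+1-i$, so that $1\leqslant r\leqslant n-k$. Applying~\eqref{rel} to any
$k+r$ columns gives $s_r^\perp\geqslant0$. For the inequality we may therefore
assume $\gamma_i\geqslant2$.

Let $D$ be any subcode of $C$ of dimension $\gamma_i-2$, let $Z$ be the set of
positions where it vanishes, and let $B\subseteq Z$ index a basis of the span
of the columns in $Z$. Restriction to $Z$ is a linear map on $C$ of rank $|B|$
whose kernel contains $D$, so $|B|\leqslant k-\dim D$. Since the columns in $B$
are independent, some ${\bm x}\in C$ has entry $1$ at every position of $B$.
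The subcode $D+\langle{\bm x}\rangle$ has dimension less than $\gamma_i$, so it
vanishes at $n-(i-1)=r$ or more positions, and these lie in $Z\setminus B$.
Applying~\eqref{rel} to $B$ together with $r$ of them, we get
\[d_r^\perp\leqslant |B|+r\leqslant k-(\gamma_i-2)+r,\]
that is, $\gamma_i\leqslant s_r^\perp+2$.

For the equality, let $\beta_1,\ldots,\beta_m$ be a basis of $\Fqm$ over $\Fq$.
The words of $C\otimes_{\Fq}\Fqm$ are the sums
$\beta_1{\bm v}_1+\cdots+\beta_m{\bm v}_m$ with all ${\bm v}_j\in C$, and such a
sum is zero at a position exactly when every ${\bm v}_j$ is. The supports of
these words are thus the supports of the subcodes of $C$ of dimension at most
$m$. Hence $c_i=\gamma_i$.
\end{proof}

\section{Consequences for the sharpness of the bound}

The proof of Theorem~\ref{main} is complete and does not depend on this
section. Here we make use of the freedom that it leaves in the choice of $D$
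and of ${\bm x}$. The first consequence is that the bound can be met from any
starting subcode.

\begin{proposition}\label{any}
Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, and let $k<i\leqslant n$.
For every subcode $D$ with $\dim D>s_{n+1-i}^\perp$ there is a word
${\bm x}\in C$ such that the support of $D+\langle{\bm x}\rangle$ has at least
$i$ elements.
\end{proposition}

\begin{proof}
Put $r=n+1-i$, and choose $Z$, $B$ and ${\bm x}$ for this $D$ as in Section~2.
If $D+\langle{\bm x}\rangle$ vanished at $r$ positions, then~\eqref{rel} would
give $d_r^\perp\leqslant|B|+r\leqslant k-\dim D+r$, that is,
$\dim D\leqslant s_r^\perp$.
\end{proof}

Next, the entries of ${\bm x}$ on $B$ need only be non-zero, so we can average
over them. For $i=n$, the idea of obtaining $q-1$ columns in place of one
appears in the proof of~\cite[Theorem~17]{BS}, where a family of explicit
subspaces is used.

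\begin{proposition}\label{avg}
Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$, let $k<i\leqslant n$, and
put $u=(q-1)(n+1-i)$. If $u\leqslant n-k$, then
$\gamma_i\leqslant s_u^\perp+2$. If $u>n-k$, then $\gamma_i=1$.
\end{proposition}

\begin{proof}
Since the Singleton defects are non-negative, we may assume
$\gamma_i\geqslant2$. Take $r$, $D$, $Z$ and $B$ as in Section~2. Choose the
values $x_b$, $b\in B$, independently and uniformly in $\Fq\setminus\{0\}$, and
extend them to a word ${\bm x}\in C$. As before, ${\bm x}$ always has at least
$r$ zeros in $Z\setminus B$.

For $j\in Z\setminus B$, the entry $x_j$ is a fixed linear combination of the
$x_b$, and some coefficient is non-zero because $C$ is non-degenerate. Once the
other values are fixed, at most one of the $q-1$ choices for the corresponding
$x_b$ gives $x_j=0$. Taking the expected number of zeros, we obtain
$r\leqslant|Z\setminus B|/(q-1)$, that is, $|Z\setminus B|\geqslant u$. The
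columns in $Z$ therefore satisfy $u$ independent relations, so
$u\leqslant n-k$, and~\eqref{rel} gives
$d_u^\perp\leqslant|B|+u\leqslant k-(\gamma_i-2)+u$.
\end{proof}

\begin{remark}
The weights $d_r^\perp$ increase strictly with $r$~\cite{W}, so the defects
$s_r^\perp$ do not increase. The bound of Proposition~\ref{avg} is therefore
never worse than that of Theorem~\ref{main}. The two coincide for $q=2$.
\end{remark}

\begin{example}
Let $C$ be the $[21,3]$ simplex code over $\mathbb{F}_4$, whose columns are the
points of the projective plane of order $4$. A subcode of dimension $1$, $2$ or
$3$ vanishes on a line, at one point or nowhere, so its support has size $16$,
$20$ or $21$ respectively. Since a line has five points, $d_r^\perp=r+2$ for
$1\leqslant r\leqslant3$ and $d_r^\perp=r+3$ for $4\leqslant r\leqslant18$. The
two upper bounds compare with the true values as follows.
\begin{center}
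\begin{tabular}{|c||c|c|c|c|c|}
\hline
$i$ & $4,\ldots,15$ & $16$ & $17,18$ & $19,20$ & $21$\\ \hline
Theorem~\ref{main} & 2 & 2 & 2 & 3 & 3\\ \hline
Proposition~\ref{avg} & 1 & 2 & 2 & 2 & 3\\ \hline
$c_i=\gamma_i$ & 1 & 1 & 2 & 2 & 3\\ \hline
\end{tabular}
\end{center}
Of the $18$ values of $i$, Theorem~\ref{main} is sharp for $3$ and
Proposition~\ref{avg} for $17$.
\end{example}

\begin{thebibliography}{9}

\bibitem{A} G.~N. Alfarano, \emph{Additive codes arising from hypergraphs},
arXiv:2609.39680 (2026).

\bibitem{BS} T.~Britz and K.~Shiromoto, \emph{On the covering dimension of a
linear code}, IEEE Trans. Inform. Theory \textbf{62} (2016). Numbering as in
arXiv:1504.02357.

\bibitem{CR} H.~H. Crapo and G.-C. Rota, \emph{On the Foundations of
Combinatorial Theory: Combinatorial Geometries}, MIT Press, 1970.

\bibitem{JSV} T.~Johnsen, K.~Shiromoto and H.~Verdure, \emph{A generalization
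of Kung's theorem}, Des. Codes Cryptogr., doi:10.1007/s10623-015-0139-6;
arXiv:1505.05628 (2015).

\bibitem{JV} T.~Johnsen and H.~Verdure, \emph{Generalized Hamming weights for
almost affine codes}, IEEE Trans. Inform. Theory \textbf{63} (2017). Numbering
as in arXiv:1601.01504.

\bibitem{J} R.~Jurrius, \emph{Weight enumeration of codes from finite spaces},
Des. Codes Cryptogr. \textbf{63} (2012), 321--330.

\bibitem{Kl} T.~Kl{\o}ve, \emph{Support weight distribution of linear codes},
Discrete Math. \textbf{106/107} (1992), 311--316.

\bibitem{K} J.~P.~S. Kung, \emph{Critical problems}, in: Matroid Theory
(Seattle, 1995), Contemp. Math. \textbf{197}, Amer. Math. Soc., 1996, 1--127.

\bibitem{W} V.~K. Wei, \emph{Generalized Hamming weights for linear codes},
IEEE Trans. Inform. Theory \textbf{37} (1991), 1412--1418.

\end{thebibliography}

\end{document}
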